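# A Sharp Comparison of D.C. and Copositive Bounds for Standard QP at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower bounds for the *standard quadratic program*, the minimization of $x^TQx$ over the unit simplex. Anstreicher and Burer proved that the best bound obtained from a d.c. splitting $Q=S-T$, with $S$ and $T$ positive semidefinite, never exceeds level $0$ of Parrilo's copositive hierarchy. We prove that for every $r\geqslant0$ the error of level $r$ is at most $1/(r+2)$ times the error of the best d.c. bound, with strict inequality unless the d.c. bound is exact. When the dimension is unrestricted, every ratio in $[0,1/(r+2))$ occurs. We also determine the exact worst-case error of level $r$, over all dimensions, in terms of $\theta=\max_i t_{ii}$ and an upper bound on the error of the splitting. Its largest value is $\theta/(1+\sqrt{r+1})^2$. The upper bounds come from rounding by conditioning, and the matching instances from random points on a sphere.

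## 1. Introduction

For a symmetric $n\times n$ matrix $Q$, the *standard quadratic program* is

$$\mathrm{QPS}:\qquad v_{\rm QPS}=\min\{x^TQx\mid x\in\Delta\},\qquad \Delta=\{x\geqslant0\mid e^Tx=1\}.$$

The problem contains the maximum stable set problem, so in general one must settle for bounds. Bomze [7] obtains a lower bound from any 'd.c.' splitting $Q=S-T$ with $S,T\succeq0$, namely

$$v(S,T)=\min_{x\in\Delta}x^TSx-\max_i t_{ii}.$$

Let $v_{\rm DC}$ be the supremum of $v(S,T)$ over all splittings. A second family of lower bounds, $v^0_{\rm CP}\leqslant v^1_{\rm CP}\leqslant\cdots$, comes from Parrilo's approximations of the copositive cone [14]. Bomze and de Klerk [8] prove that

$$v_{\rm QPS}-v^r_{\rm CP}\leqslant\frac1{r+1}\Big(\max_{x\in\Delta}x^TQx-v_{\rm QPS}\Big).\tag{1}$$

Anstreicher and Burer [2] express $v_{\rm DC}$ as a semidefinite program. Their main theorem is

$$v_{\rm DC}\leqslant v^0_{\rm CP}.\tag{2}$$

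The later comparisons known to us are, like (2), qualitative. Bomze, Locatelli and Tardella [9] place (2) in a diagram of dominance relations among many bounds. Gökmen and Yıldırım [11] characterize the instances where $v^0_{\rm CP}$ is exact. For stable set instances, Ao and Xia [3] answer a question from [2] by proving that $v_{\rm DC}\leqslant1/\vartheta$, where $\vartheta$ is the Lovász number, with equality only if $v_{\rm DC}$ is exact. In a different direction, an $O(k^{-4})$ rate for level $k$ of the moment–SOS hierarchy on the simplex is announced in [6], with constants that depend on the instance.

Here we replace (2) by a quantitative comparison, with the optimal dimension-independent constant at every level. After recalling conic forms of the bounds in Section 2, we prove in Section 3 that

$$v_{\rm QPS}-v^r_{\rm CP}\leqslant\frac1{r+2}\,(v_{\rm QPS}-v_{\rm DC}),\qquad r=0,1,\dots,\tag{3}$$

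and that the inequality is strict unless $v_{\rm DC}=v_{\rm QPS}$. We also prove a nonlinear refinement that takes the size of $T$ into account. In Section 4 we show that both results are best possible for every $r$ when $n$ is unrestricted. This gives a complete description of the triples $(v_{\rm DC},v^r_{\rm CP},v_{\rm QPS})$ that can occur. We do not determine the best constants for fixed $n$. Section 5 extends the upper bounds to linearly constrained problems, and Section 6 gives two examples.

**Notation.** We follow [2]. Thus $e$ is the vector of ones, $E=ee^T$, $A\bullet B=\operatorname{tr}(AB)$, and $\operatorname{Diag}(x)$ is the diagonal matrix with diagonal $x$. The positive semidefinite cone is $\mathcal S_+$, and $\succeq$ is its order. Expectation is written $\mathbb E$, and $\|\cdot\|$ is the Euclidean norm. We put $[n]=\{1,\dots,n\}$, and $x_\alpha=x_{\alpha_1}\cdots x_{\alpha_j}$ for $\alpha\in[n]^j$. An array is *symmetric* if it is invariant under permutations of its arguments. Throughout, $m=r+2$.

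## 2. Conic Forms of the Bounds

By [2, Section 2 and Lemma 1],

$$v_{\rm DC}=\min\{Q\bullet X\mid E\bullet X=1,\ 0\preceq X\preceq\operatorname{Diag}(Xe)\}.\tag{4}$$

The constraint $Xe\geqslant0$ listed there follows from the others. We will need the dual of (4), with attainment. Let $D(T)$ be the matrix with entries $\frac12(t_{ii}+t_{jj})-t_{ij}$, and let $\mathcal D=\{D(T)\mid T\succeq0\}$. This is the cone of squared Euclidean distance matrices, which is closed. For symmetric $X$,

$$D(T)\bullet X=T\bullet(\operatorname{Diag}(Xe)-X).\tag{5}$$

**LEMMA 1.** $v_{\rm DC}=\max\{\lambda\mid Q-\lambda E\in\mathcal S_++\mathcal D\}$.

*Proof.* Suppose that $S_k+D_k$ converges, with $S_k\in\mathcal S_+$ and $D_k\in\mathcal D$. Since $D_k$ has zero diagonal, the $S_k$ are bounded. Hence $\mathcal S_++\mathcal D$ is closed. By (5), its dual cone is $\{X\mid0\preceq X\preceq\operatorname{Diag}(Xe)\}$, and each nonzero member of that cone has $E\bullet X\geqslant\operatorname{tr}X>0$. By the bipolar theorem and (4), $Q-\lambda E\in\mathcal S_++\mathcal D$ if and only if $\lambda\leqslant v_{\rm DC}$. □

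Parrilo's cone $\mathcal K_r$ consists of the symmetric matrices $M$ for which $(e^Tx)^r\,x^TMx$ becomes a sum of squares under the substitution $x_i=y_i^2$. The bound at level $r$ is

$$v^r_{\rm CP}=\max\{\lambda\mid Q-\lambda E\in\mathcal K_r\}.$$

A form of degree $m$ becomes a sum of squares under this substitution if and only if it can be written as

$$\sum_{j=0}^{\lfloor m/2\rfloor}\ \sum_{b\in[n]^{m-2j}}x_b\,\Big\|\sum_{\alpha\in[n]^j}c_{b\alpha}x_\alpha\Big\|^2\tag{6}$$

for some real vectors $c_{b\alpha}$. This is shown in [18], and follows by averaging over the sign changes of $y$. We may take $c_{b\alpha}$ to be invariant under permutations of $\alpha$. The forms (6) make up a closed cone, because the cone of sums of squares is closed.

A linear functional on forms of degree $m$ is given by a symmetric array $p$ on $[n]^m$, through $x_\alpha\mapsto p(\alpha)$. It sends $(e^Tx)^rx^TMx$ to $M\bullet X(p)$, where

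$$X(p)_{ik}=\sum_{b\in[n]^r}p(b,i,k).$$

The bipolar theorem therefore gives

$$\begin{aligned}v^r_{\rm CP}=\min\quad&Q\bullet X(p)\\ \text{s.t.}\quad&p\text{ is a symmetric probability distribution on }[n]^m,\\&\big(p(b,\alpha,\beta)\big)_{\alpha,\beta\in[n]^j}\succeq0,\qquad1\leqslant j\leqslant m/2,\quad b\in[n]^{m-2j}.\end{aligned}\tag{7}$$

## 3. Comparison at Every Level

We round a solution of (7) by conditioning, a standard device for hierarchies [5, 12]. The analysis compares a conditional mean with a sample mean, in the spirit of the centroid sampling lemma of Inaba, Katoh and Imai [13].

Let $p$ be feasible in (7), and put $X=X(p)$ and $x=Xe$. Draw $(i_1,\dots,i_m)$ from $p$, and let $w=(i_1,\dots,i_{r+1})$. Let $x^w\in\Delta$ be the conditional distribution of $i_m$ given $w$, and define

$$Y=\mathbb E\big[x^w(x^w)^T\big].$$

Then $Q\bullet Y\geqslant v_{\rm QPS}$. Since $\mathbb Ex^w=x$, we also have $Ye=x$ and $Y\succeq xx^T$.

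**LEMMA 2.** *We have $Y\preceq X$. Moreover, let $T\succeq0$, $a=T\bullet\operatorname{Diag}(x)$ and $c=T\bullet X$. Then $0\leqslant c\leqslant a$, and*

$$(a+rc)\,T\bullet Y\geqslant(r+1)c^2,\tag{8}$$

$$a-T\bullet Y\leqslant\frac{r+2}{r+1}(a-c).\tag{9}$$

*Inequality (9) is strict if $c<a$.*

*Proof.* For $b\in[n]^r$ let $X^b=(p(b,i,k))_{i,k}$ and $\Gamma=\operatorname{Diag}(X^be)$, ignoring zero rows and columns. The matrix $X^b$ is nonnegative and positive semidefinite. As in [2], diagonal dominance gives $X^b\preceq\Gamma$. The eigenvalues of $\Gamma^{-1/2}X^b\Gamma^{-1/2}$ thus lie in $[0,1]$, so that

$$X^b\Gamma^{-1}X^b\preceq X^b.$$

The event $w=(b,i)$ has probability $\Gamma_{ii}$, and on it $x^w$ is column $i$ of $X^b$ divided by $\Gamma_{ii}$. Summing the last display over $b$ therefore gives $Y\preceq X$.

Write $t_{ik}=u_i^Tu_k$, and let $\xi_k=u_{i_k}$. By symmetry of $p$, we have $\mathbb E\|\xi_k\|^2=a$ and $\mathbb E\,\xi_k^T\xi_l=c$ for $k\neq l$. Hence $c\leqslant a$, while $c\geqslant0$ because $X\succeq0$. Put

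$$\hat\xi=\mathbb E[\xi_m\mid w]=\sum_ix^w_iu_i,\qquad\bar\xi=\frac{\xi_1+\dots+\xi_{r+1}}{r+1}.$$

Since $\bar\xi$ is a function of $w$,

$$\mathbb E\,\hat\xi^T\bar\xi=\mathbb E\,\xi_m^T\bar\xi=c,\qquad\mathbb E\|\hat\xi\|^2=T\bullet Y,\qquad\mathbb E\|\bar\xi\|^2=\frac{a+rc}{r+1}.$$

The Cauchy–Schwarz inequality gives (8). If $a=0$, then (9) is trivial. Otherwise (8) yields

$$a-T\bullet Y\leqslant(a-c)\Big(1+\frac c{a+rc}\Big).$$

Finally, $c/(a+rc)\leqslant1/(r+1)$, with strict inequality if $c<a$. □

**THEOREM 1.** *For every symmetric $Q$ and every $r\geqslant0$,*

$$v^r_{\rm CP}\geqslant\frac1{r+2}\,v_{\rm DC}+\frac{r+1}{r+2}\,v_{\rm QPS}.$$

*The inequality is strict unless $v_{\rm DC}=v_{\rm QPS}$.*

*Proof.* Let $p$ be optimal in (7). By Lemma 1, $Q-v_{\rm DC}E=S+D(T)$ for some $S,T\succeq0$. From (5) and Lemma 2,

$$\begin{aligned}v_{\rm QPS}-v_{\rm DC}\leqslant Q\bullet Y-v_{\rm DC}&=S\bullet Y+(a-T\bullet Y)\\&\leqslant S\bullet X+\frac{r+2}{r+1}(a-c)\\&\leqslant\frac{r+2}{r+1}\,(S\bullet X+a-c)=\frac{r+2}{r+1}\,(v^r_{\rm CP}-v_{\rm DC}).\end{aligned}$$

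This is the stated inequality. Equality throughout requires $a=c$ and $S\bullet X=0$, and then $v_{\rm QPS}=v_{\rm DC}$. □

The proof is constructive. One of the at most $n^{r+1}$ points $x^w$ has objective value at most $v^r_{\rm CP}+(v^r_{\rm CP}-v_{\rm DC})/(r+1)$.

For a given splitting, (8) contains more information than (9). To use it, define

$$\psi_r(\rho)=\frac{(r+1)\rho^2}{1+r\rho},\qquad F_r(\delta)=\max\{\rho-\psi_r(\rho)\mid0\leqslant\rho\leqslant1,\ \psi_r(\rho)\geqslant1-\delta\}$$

for $\rho,\delta\in[0,1]$. The function $\psi_r$ is an increasing bijection of $[0,1]$, and $F_r$ is nondecreasing. For $0<\rho<1$,

$$\rho-\psi_r(\rho)=\Big(\frac1\rho+\frac{r+1}{1-\rho}\Big)^{-1},\qquad\frac{\rho-\psi_r(\rho)}{1-\psi_r(\rho)}=\frac{\rho}{1+(r+1)\rho}.\tag{10}$$

By the first identity, $\rho-\psi_r(\rho)$ increases up to $\rho_*=1/(1+\sqrt{r+1})$, where it equals $\rho_*^2$, and then decreases. The maximum defining $F_r(\delta)$ is therefore attained at $\rho=\max\{\rho_*,\psi_r^{-1}(1-\delta)\}$. By the second identity, $F_r(\delta)<\delta/(r+2)$ for $\delta>0$.

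**THEOREM 2.** *Let $Q=S-T$, where $S,T\succeq0$ and $\theta=\max_it_{ii}>0$. Put $\delta=(v_{\rm QPS}-v(S,T))/\theta$. Then $0\leqslant\delta\leqslant1$, and for every $r\geqslant0$,*

$$v_{\rm QPS}-v^r_{\rm CP}\leqslant\theta F_r(\delta)\leqslant\frac{\theta}{(1+\sqrt{r+1})^2}.$$

*Proof.* Scale so that $\theta=1$, and let $s^*$ be the minimum of the form $S$ on $\Delta$. Then $s^*-1=v(S,T)\leqslant v_{\rm QPS}\leqslant s^*$, so $\delta\in[0,1]$.

Let $p$ be optimal in (7). Since $a\leqslant1$, (8) gives $T\bullet Y\geqslant\psi_r(c)$. Together with $Y\preceq X$, this yields

$$v_{\rm QPS}-v^r_{\rm CP}\leqslant Q\bullet(Y-X)\leqslant c-\psi_r(c).$$

Since $X\succeq xx^T$, we also have $v^r_{\rm CP}\geqslant s^*-c$, and hence

$$v_{\rm QPS}-v^r_{\rm CP}\leqslant c-(1-\delta).$$

Let $\rho_0=\psi_r^{-1}(1-\delta)$. If $c\geqslant\rho_0$, the first estimate is at most $F_r(\delta)$. If $c<\rho_0$, the second is at most $\rho_0-\psi_r(\rho_0)\leqslant F_r(\delta)$. Finally, $F_r(\delta)\leqslant\rho_*^2$. □

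## 4. Worst-Case Instances

Section 3 used only the semidefinite constraints of (7) with $j=1$. We now show that the remaining constraints do not improve the worst case.

Fix $\delta\in(0,1)$ and $\gamma>0$. Let $\mu$ be the standard Gaussian measure on $\Re^d$, let $n=\lceil\delta^{-d/2}\rceil$, and draw $z_1,\dots,z_n$ independently from $\mu$. Define

$$u_i=z_i/\|z_i\|,\qquad t_{ik}=u_i^Tu_k,\qquad S=\gamma I,\qquad Q=S-T.\tag{11}$$

Here $\theta=1$ and $v(S,T)=\gamma/n-1$. The phrase *with high probability* will mean with probability tending to one as $d\to\infty$, the other parameters being fixed. The use of random samples of a sphere as gap instances goes back to Feige and Schechtman [10].

**LEMMA 3.** *For all $\delta\in(0,1)$ and $\epsilon>0$ there is a $\gamma>0$ such that $|v_{\rm QPS}+1-\delta|\leqslant\epsilon$ with high probability.*

*Proof.* For a unit vector $y$, the density of $y^Tu_i$ is proportional to $(1-t^2)^{(d-3)/2}$. For fixed $h\in(0,1)$, the cap $\{u\mid y^Tu\geqslant h\}$ therefore has probability $(1-h^2)^{d/2+o(d)}$. Let $h_0=\sqrt{1-\delta}$, and choose $0<\eta<\min\{h_0,1-h_0\}$ so that

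$$(h_0+3\eta)^2\leqslant h_0^2+\epsilon,\qquad(h_0-\eta)^2>h_0^2-\epsilon.$$

For some $\zeta>0$ and all large $d$, a cap with $h=h_0+\eta$ contains at most $e^{-\zeta d}$ of the $u_i$ in expectation. It then contains $k$ or more of them with probability at most $e^{-k\zeta d}$. Take an $\eta$-net of the sphere with at most $(3/\eta)^d$ points, and fix an integer $k$ with $e^{k\zeta}>3/\eta$. With high probability, each such cap centered at a net point contains fewer than $k$ of the $u_i$.

On this event, for every $x\in\Delta$ there is a net point $y$ such that

$$\Big\|\sum_ix_iu_i\Big\|\leqslant\eta+\sum_ix_i\,y^Tu_i\leqslant h_0+2\eta+\sqrt k\,\|x\|.$$

Set $\gamma=k/\eta^2$. If $\sqrt k\,\|x\|>\eta$, then $x^TQx\geqslant\gamma\|x\|^2-1>0$. Otherwise $x^TQx\geqslant-(h_0+3\eta)^2$. Hence $v_{\rm QPS}\geqslant-h_0^2-\epsilon$.

For the reverse estimate, fix one cap with $h=h_0-\eta$. The number $k'$ of points $u_i$ in it is binomial with mean tending to infinity, so $k'\to\infty$ in probability. Equal weights on these points give $v_{\rm QPS}\leqslant\gamma/k'-(h_0-\eta)^2$, which is at most $-h_0^2+\epsilon$ with high probability. □

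To bound $v^r_{\rm CP}$ from above, we construct an array that is nearly feasible in (7). For a symmetric nonnegative array $p$ on $[n]^m$, let $|p|$ be the sum of its entries. We measure its violation of the semidefinite constraints by

$$\Phi_j(p)=\sum_{b\in[n]^{m-2j}}\ \max_{f:[n]^j\to[-1,1]}\Big(-\sum_{\alpha,\beta\in[n]^j}p(b,\alpha,\beta)f(\alpha)f(\beta)\Big)\geqslant0.$$

The next lemma shows that this weak measure suffices, uniformly in $n$. Its truncation step is familiar from proofs of Grothendieck's inequality; see [1].

**LEMMA 4.** *There is a constant $C_m$, depending only on $m$, with the following property. If $M\in\mathcal K_r$ has entries of absolute value at most $K$, the array $p$ is symmetric and nonnegative, and $\tau>0$, then*

$$M\bullet X(p)\geqslant-C_mK\sum_{j=1}^{\lfloor m/2\rfloor}\Big(\tau^2\Phi_j(p)+\frac{|p|}\tau\Big).$$

*Proof.* We may assume $K>0$. Write $(e^Tx)^rx^TMx$ in the form (6). We first bound the vectors $c_{b\alpha}$.

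Fix $b$ and $\alpha$, and let $J$ be the set of indices occurring in them, so that $|J|\leqslant m$. Let $x_i\in[1,2]$ for $i\in J$, and $x_i=0$ otherwise. The terms of (6) are then nonnegative, their sum is at most $K(2m)^m$, and $x_b\geqslant1$. Thus

$$\Big\|\sum_{\beta\in J^j}c_{b\beta}x_\beta\Big\|^2\leqslant K(2m)^m\qquad\text{on }[1,2]^J.$$

Lagrange interpolation on a fixed grid in this cube bounds the squared norm of each coefficient of the vector polynomial by $C_mK$. The coefficient of $x_\alpha$ is a positive integer multiple of $c_{b\alpha}$, so $\|c_{b\alpha}\|^2\leqslant C_mK$.

Rescale $M$ so that $C_mK=1$. Applying the functional defined by $p$ to (6) gives

$$M\bullet X(p)=\sum_j\sum_{b,\alpha,\beta}p(b,\alpha,\beta)\,c_{b\alpha}^Tc_{b\beta}.$$

The terms with $j=0$ are nonnegative. Let $g$ be a standard Gaussian vector, let $\xi_{b\alpha}=g^Tc_{b\alpha}$, and let $\tilde\xi_{b\alpha}$ be the nearest point to $\xi_{b\alpha}$ in $[-\tau,\tau]$. Since $|\xi-\tilde\xi|\leqslant\xi^2/(4\tau)$, the difference has $L^2$ norm at most $\sqrt3/(4\tau)$. Consequently

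$$\big|c_{b\alpha}^Tc_{b\beta}-\mathbb E\,\tilde\xi_{b\alpha}\tilde\xi_{b\beta}\big|\leqslant1/\tau.$$

Taking $f(\alpha)=\tilde\xi_{b\alpha}/\tau$ in the definition of $\Phi_j$ shows that the terms with a given $j\geqslant1$ sum to at least $-\tau^2\Phi_j(p)-|p|/\tau$. □

We weight each tuple of sample points by its likelihood ratio under a planted cluster, an idea related to pseudo-calibration [4]. Fix $\rho\in(0,1)$. Let $\pi$ be the joint law of the $m$ vectors

$$z^k=\sqrt\rho\,y+\sqrt{1-\rho}\,g^k,\qquad k=1,\dots,m,$$

where $y,g^1,\dots,g^m$ are independent with law $\mu$. Let $\phi(y,\cdot)$ be the density of $z^k$ given $y$, relative to $\mu$. The density of $\pi$ relative to $\mu^m$ is the symmetric function

$$q(z^1,\dots,z^m)=\int\prod_{k=1}^m\phi(y,z^k)\,d\mu(y).\tag{12}$$

This function and all its marginals are finite and positive everywhere.

Fix an integer $L\geqslant m$. Put $N=\lfloor n/L\rfloor$ and $(L)_m=L(L-1)\cdots(L-m+1)$, and fix $L$ disjoint groups of $N$ indices in $[n]$. Define

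$$p(i_1,\dots,i_m)=\frac{q(z_{i_1},\dots,z_{i_m})}{(L)_mN^m}\tag{13}$$

if the indices lie in $m$ distinct groups, and let $p$ be zero otherwise. The sampling errors of $p$ will be controlled by

$$\kappa=\int\mathbb E\,\Big|\frac1N\sum_{i=1}^N\sigma_i\,q(z_i,w)\Big|\,d\mu^{m-1}(w),$$

where the $\sigma_i$ are independent uniform signs, independent of the $z_i$. The following is a form of Wyner's soft covering lemma [17].

**LEMMA 5.** *If $\psi_r(\rho)<1-\delta$ and $L$ is fixed, then $\kappa\to0$ as $d\to\infty$.*

*Proof.* Let $\bar q(w)=\int q(z,w)\,d\mu(z)$. For $B>0$, split $q$ into its parts on $\{q\leqslant B\bar q\}$ and $\{q>B\bar q\}$. For fixed $w$, the signed average of the first part has second moment at most $B\bar q(w)^2/N$. Using the triangle inequality for the second part, we obtain

$$\kappa\leqslant\sqrt{B/N}+\pi(q>B\bar q).$$

Under $\pi$, the conditional variance of a coordinate of $z^1$, given the other $r+1$ vectors, is

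$$s=1-\frac{(r+1)\rho^2}{1+r\rho}=1-\psi_r(\rho)>\delta.$$

Thus $\log(q/\bar q)$ is, under $\pi$, a sum of $d$ independent, identically distributed terms with mean $\frac12\log(1/s)$. Choose $\delta<\delta_1<s$ and $B=\delta_1^{-d/2}$. Then $B/N\to0$, and $\pi(q>B\bar q)\to0$ by the law of large numbers. □

We need two standard facts about the empirical measure $\hat\mu$ of $z_1,\dots,z_N$. For a class of functions $H$ with a common integrable bound, symmetrization and contraction [16, Lemmas 26.2 and 26.9] give

$$\mathbb E\sup_H\int|H|\,d(\hat\mu-\mu)\leqslant2\,\mathbb E\sup_H\frac1N\sum_i\sigma_i|H(z_i)|\leqslant2\,\mathbb E\sup_H\frac1N\sum_i\sigma_iH(z_i).\tag{14}$$

For a single integrable function, symmetrization gives

$$\mathbb E\Big|\int H\,d(\hat\mu-\mu)\Big|\leqslant2\,\mathbb E\Big|\frac1N\sum_i\sigma_iH(z_i)\Big|.\tag{15}$$

Rudelson and Vershynin [15] use such inequalities to bound cut norms of random submatrices.

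**LEMMA 6.** *The array (13) satisfies*

$$\mathbb E\,\big||p|-1\big|\leqslant2m\kappa,\qquad\mathbb E\,\Phi_j(p)\leqslant\frac{L^m}{(L)_m}-1+2m\kappa\quad(1\leqslant j\leqslant m/2).$$

*Proof.* Let $\hat\mu_1,\dots,\hat\mu_L$ be the empirical measures of the groups. They are independent, and each has mean $\mu$. The mass $|p|$ is the average of $\int q\,d\hat\mu_{\ell_1}\cdots d\hat\mu_{\ell_m}$ over distinct $\ell_1,\dots,\ell_m$. Replace these $m$ measures by $\mu$ one at a time. By (15), each replacement changes the integral by at most $2\kappa$ in expected absolute value. The final integral is $1$, which proves the first assertion.

For the second, consider the space $\Omega=[L]\times\Re^d$ of labeled points. On $\Omega^m$, let $W=q/(L)_m$ when the labels are distinct, and $W=0$ otherwise. Suppose that each $\nu_\ell$ is either $\mu$ or $\hat\mu_\ell$, and let $\nu$ be the measure on $\Omega$ that equals $\nu_\ell$ on the points labeled $\ell$. Define

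$$\Phi(\nu)=\int\sup_{f:\Omega^j\to[-1,1]}\Big(-\iint W(b,\alpha,\beta)f(\alpha)f(\beta)\,d\nu^j(\alpha)\,d\nu^j(\beta)\Big)d\nu^{m-2j}(b).$$

Suprema are over Borel functions. They are unchanged on restriction to a suitable fixed countable family of continuous functions, and so are measurable. When $\nu_\ell=\hat\mu_\ell$ for all $\ell$, we have $\Phi(\nu)=\Phi_j(p)$ almost surely.

Suppose first that $\nu_\ell=\mu$ for all $\ell$. If the restriction to distinct labels were dropped, the double integral would be nonnegative, since by (12) it would be a mixture of squares. The restriction removes total mass $(L^m-(L)_m)/(L)_m$. Hence

$$\Phi(\nu)\leqslant\frac{L^m}{(L)_m}-1.$$

We now replace the measures $\nu_\ell=\mu$ by $\hat\mu_\ell$ one at a time. Since $4j\leqslant2m$, it suffices to show that each step raises $\mathbb E\,\Phi$ by at most $4j\kappa/L$. Fix $\ell$, condition on the other groups, and let $\nu_-$ be the restriction of $\nu$ to labels other than $\ell$.

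Consider first the tuples $b$ that contain the label $\ell$. For these the supremum does not depend on $\nu_\ell$, and it vanishes if $\ell$ occurs twice. Their contribution to $\Phi$ is thus linear in $\nu_\ell$, and its expectation does not change.

Next fix a tuple $b$ without the label $\ell$. Wherever $W\neq0$, at most one entry of $(\alpha,\beta)$ has that label. Let $g$ be the restriction of $f$ to tuples without it, and for $\alpha'\in\Omega^{j-1}$ put

$$H_g(z,\alpha')=\int W\big(b,(\ell,z),\alpha',\beta\big)\,g(\beta)\,d\nu_-^j(\beta).$$

For fixed $g$, the expression being maximized is affine in the remaining values of $f$. Maximizing over those values, and using the symmetry of $W$, turns the supremum into

$$\sup_g\Big(A(g)+2j\iint|H_g(z,\alpha')|\,d\nu_\ell(z)\,d\nu_-^{j-1}(\alpha')\Big),$$

where $A(g)$ does not depend on $\nu_\ell$. The replacement raises this by at most

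$$2j\int\Big(\sup_g\int|H_g(z,\alpha')|\,d(\hat\mu_\ell-\mu)(z)\Big)d\nu_-^{j-1}(\alpha').$$

By (14) and $|g|\leqslant1$, the expectation of the last quantity is at most

$$4j\iint\mathbb E\,\Big|\frac1N\sum_i\sigma_iW\big(b,(\ell,z_i),\alpha',\beta\big)\Big|\,d\nu_-^j(\beta)\,d\nu_-^{j-1}(\alpha'),$$

where $i$ runs over group $\ell$.

Integrate over $b$ and take the expectation over the other groups. Only the $(L-1)_{m-1}$ assignments of distinct labels to $(b,\alpha',\beta)$ contribute. For each of them, independence shows that the product of the corresponding measures has mean $\mu^{m-1}$. The total is therefore $4j\kappa\,(L-1)_{m-1}/(L)_m=4j\kappa/L$, as required. □

**THEOREM 3.** *For all $\delta\in(0,1)$ and $\epsilon>0$ there is a $\gamma>0$ such that, for each fixed $r\geqslant0$, the instance (11) satisfies*

$$|v_{\rm QPS}+1-\delta|\leqslant\epsilon,\qquad v^r_{\rm CP}\leqslant-\psi_r^{-1}(1-\delta)+\epsilon$$

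*with high probability.*

*Proof.* Take $\gamma$ from Lemma 3, which gives the first assertion. Fix $0<\rho<\psi_r^{-1}(1-\delta)$, and let $p$ be given by (13). Put

$$R=\sum_{i_1,\dots,i_m}p(i_1,\dots,i_m)\,|u_{i_1}^Tu_{i_2}-\rho|.$$

Then $\mathbb ER$ is the mean, under $\pi$, of the distance from $\rho$ to the cosine of the angle between $z^1$ and $z^2$. It tends to zero by the law of large numbers and bounded convergence.

We have $-1\leqslant v(S,T)\leqslant v^r_{\rm CP}\leqslant\gamma-1$. The matrix $M=Q-v^r_{\rm CP}E\in\mathcal K_r$ therefore has entries bounded by $K=2\gamma+2$. Since $X(p)$ has zero diagonal,

$$M\bullet X(p)\leqslant R-(v^r_{\rm CP}+\rho)\,|p|.$$

Let $V=\max\{v^r_{\rm CP}+\rho,0\}$, so that $V\leqslant\gamma$. Lemma 4 gives

$$V\leqslant\gamma\,\big||p|-1\big|+R+C_mK\sum_{j=1}^{\lfloor m/2\rfloor}\Big(\tau^2\Phi_j(p)+\frac{|p|}\tau\Big).$$

By Lemmas 5 and 6,

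$$\limsup_{d\to\infty}\mathbb EV\leqslant mC_mK\Big(\tau^2\Big(\frac{L^m}{(L)_m}-1\Big)+\frac1\tau\Big).$$

The variable $V$ depends on neither $L$ nor $\tau$. Letting $L\to\infty$ and then $\tau\to\infty$ shows that $\mathbb EV\to0$. To finish, choose $\rho$ within $\epsilon/2$ of $\psi_r^{-1}(1-\delta)$ and apply Markov's inequality. □

We can now show that Theorems 1 and 2 cannot be improved.

**THEOREM 4.** *Fix $r\geqslant0$, and let the dimension $n$ be arbitrary.*

*(a) Let $0<\delta\leqslant1$. Over all $Q=S-T$ with $S,T\succeq0$, $\max_it_{ii}=1$ and $v_{\rm QPS}-v(S,T)\leqslant\delta$, the supremum of $v_{\rm QPS}-v^r_{\rm CP}$ equals $F_r(\delta)$. For $\delta=1$ this is $(1+\sqrt{r+1})^{-2}$.*

*(b) A real triple $(v_1,v_2,v_3)$ equals $(v_{\rm DC},v^r_{\rm CP},v_{\rm QPS})$ for some $Q$ if and only if*

$$v_1=v_2=v_3\qquad\text{or}\qquad0\leqslant v_3-v_2<\frac{v_3-v_1}{r+2}.$$

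*Proof.* Let $\rho\in(0,1)$ and $\epsilon>0$. Apply Theorem 3 with $1-\psi_r(\rho)$ in place of $\delta$. Since $v(S,T)>-1$, we obtain an instance with $\theta=1$ and

$$v_{\rm QPS}-v(S,T)\leqslant1-\psi_r(\rho)+\epsilon,\qquad v_{\rm QPS}-v^r_{\rm CP}\geqslant\rho-\psi_r(\rho)-2\epsilon.\tag{16}$$

If $\psi_r(\rho)>1-\delta$ and $\epsilon$ is small, this instance is admissible in (a). By continuity in $\rho$, the supremum is at least $F_r(\delta)$. Theorem 2 and the monotonicity of $F_r$ give the reverse inequality.

The condition in (b) is necessary by Theorem 1. For sufficiency, note that $Q=\lambda E$ gives three equal values. Also, replacing $Q$ by $sQ+\lambda E$, with $s>0$, replaces each value $v$ by $sv+\lambda$. It is therefore enough to show that the ratio

$$\omega(Q)=\frac{v_{\rm QPS}-v^r_{\rm CP}}{v_{\rm QPS}-v_{\rm DC}},$$

defined when the denominator is positive, takes every value in $[0,1/(r+2))$.

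By (16), (10) and $v_{\rm DC}\geqslant v(S,T)$, the supremum of $\omega$ is at least $\rho/(1+(r+1)\rho)$. Letting $\rho\to1$ shows that it equals $1/(r+2)$. It remains to show that, given $Q$ with $v_{\rm DC}<v_{\rm QPS}$, every number in $[0,\omega(Q)]$ is a value of $\omega$.

Let $\lambda=v^0_{\rm CP}(Q)$, which exceeds $v_{\rm DC}(Q)$ by Theorem 1. Form $Q_0$ from $Q$ by appending a duplicate of the first index, and put

$$Q_1=\begin{pmatrix}Q&\lambda e\\ \lambda e^T&\lambda\end{pmatrix},\qquad Q_t=(1-t)Q_0+tQ_1,\quad0\leqslant t\leqslant1.$$

Membership in the copositive cone, in each $\mathcal K_r$, and in $\mathcal S_++\mathcal D$ is preserved by taking principal submatrices and by duplicating an index. (For duplication in $\mathcal K_r$, substitute $x_1+x_{n+1}$ for $x_1$ in (6).) Hence $\omega(Q_0)=\omega(Q)$, and $v_{\rm DC}(Q_t)\leqslant v_{\rm DC}(Q)<\lambda$.

Both $Q_0-\lambda E$ and $Q_1-\lambda E$ lie in $\mathcal K_0$, so

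$$v_{\rm QPS}(Q_t)\geqslant v^r_{\rm CP}(Q_t)\geqslant\lambda.$$

Thus $\omega(Q_t)$ is defined on $[0,1]$. It is continuous, since each of the three values is the minimum of $Q_t\bullet X$ over a fixed compact set. The last diagonal entry of $Q_1$ shows that $v_{\rm QPS}(Q_1)\leqslant\lambda$, so $\omega(Q_1)=0$. The intermediate value theorem completes the proof. □

## 5. Extension to Linear Constraints

Let $P=\{x\in\Delta\mid Ax=0\}$ be nonempty. Every nonempty polytope in standard form can be written in this way after adding a slack variable and scaling. Let $v_P=\min_{x\in P}x^TQx$, and define $v_{\rm DC}(P)$ and $v^r_{\rm CP}(P)$ by adding the constraint $AX=0$ to (4) and (7), respectively. Unlike the d.c. bounds of [2, Section 4], these do not require the extreme points of $P$.

**THEOREM 5.** *For every $r\geqslant0$,*

$$v_P-v^r_{\rm CP}(P)\leqslant\frac1{r+2}\,\big(v_P-v_{\rm DC}(P)\big).$$

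*Theorem 2 also remains valid with $v_P$, $v^r_{\rm CP}(P)$ and $\min_{x\in P}x^TSx-\theta$ in place of $v_{\rm QPS}$, $v^r_{\rm CP}$ and $v(S,T)$.*

*Proof.* Take an optimal $p$, and define $X$, $x$ and $Y$ as in Section 3. From $Y\preceq X$ and $AX=0$ we get $AYA^T=0$. Hence $x^w\in P$ almost surely, and $Q\bullet Y\geqslant v_P$. Let

$$Z=(r+2)X-(r+1)Y.$$

Then $Z\succeq0$, $Ze=x$ and $AZ=0$. Inequality (9) says that $T\bullet(\operatorname{Diag}(x)-Z)\geqslant0$ for all $T\succeq0$, so $Z\preceq\operatorname{Diag}(Ze)$. Therefore

$$v_{\rm DC}(P)\leqslant Q\bullet Z\leqslant(r+2)\,v^r_{\rm CP}(P)-(r+1)\,v_P,$$

which is the first assertion. Since $x$ and the points $x^w$ lie in $P$, the proof of Theorem 2 applies with $P$ in place of $\Delta$. □

Both estimates are best possible, because $P=\Delta$ is allowed.

## 6. Numerical Examples

The instances of Section 4 are very large, but Theorem 2 can be accurate on small problems as well. Problems 5.1 and 5.2 of [2, Table 1] have $Q=I+A$, where $A$ is the adjacency matrix of the pentagon and of the complement of the icosahedron, respectively. Their optimal values are $1/2$ and $1/3$.

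Let $S$ and $T$ be the positive and negative spectral parts of $Q$. Both graphs are vertex-transitive, so $T$ has constant diagonal and $x^TSx$ is minimized at $e/n$. For the pentagon, $\theta=(\sqrt5-1)/5$ and $v(S,T)=3/5-\theta$. For the second graph, $\theta=\sqrt5/4$ and $v(S,T)=7/12-\theta$. These agree with the values of $v_{\rm DC}$ reported in [2]. Table 1 compares the resulting estimates with the actual error, using the values of $v_{\rm DC}$ and $v^0_{\rm CP}$ from [2].

*Table 1.* The error $v_{\rm QPS}-v^0_{\rm CP}$ and three upper estimates

| Problem | $n$ | Actual error | Theorem 2 | Theorem 1 | Inequality (1) |
|---|---|---|---|---|---|
| 5.1 | 5 | 0.0528 | 0.0572 | 0.0736 | 0.5000 |
| 5.2 | 12 | 0.0243 | 0.1238 | 0.1545 | 0.6667 |

Our estimates measure the error on a different scale from (1), and we do not claim that they are smaller on every instance.

## References

1. Alon, N. and Naor, A. (2006), Approximating the cut-norm via Grothendieck's inequality, *SIAM Journal on Computing*, 35, 787–803.
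2. Anstreicher, K.M. and Burer, S. (2005), D.C. versus copositive bounds for standard QP, *Journal of Global Optimization*, 33, 299–312.
3. Ao, Y. and Xia, Y. (2026), The optimal D.C. bound is dominated by the reciprocal of the Lovász theta number, arXiv:2611.29895.
4. Barak, B., Hopkins, S., Kelner, J., Kothari, P.K., Moitra, A. and Potechin, A. (2019), A nearly tight sum-of-squares lower bound for the planted clique problem, *SIAM Journal on Computing*, 48, 687–735.
5. Barak, B., Raghavendra, P. and Steurer, D. (2011), Rounding semidefinite programming hierarchies via global correlation, *Proceedings of FOCS 2011*, 472–481.
6. Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F. and Vera, J. (2026), Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.
7. Bomze, I.M. (2002), Branch-and-bound approaches to standard quadratic optimization problems, *Journal of Global Optimization*, 22, 17–37.
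8. Bomze, I.M. and de Klerk, E. (2002), Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, *Journal of Global Optimization*, 24, 163–185.
9. Bomze, I.M., Locatelli, M. and Tardella, F. (2008), New and old bounds for standard quadratic optimization: dominance, equivalence and incomparability, *Mathematical Programming*, 115, 31–64.
10. Feige, U. and Schechtman, G. (2002), On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures & Algorithms*, 20, 403–440.
11. Gökmen, Y.G. and Yıldırım, E.A. (2022), On standard quadratic programs with exact and inexact doubly nonnegative relaxations, *Mathematical Programming*, 193, 365–403.
12. Guruswami, V. and Sinop, A.K. (2011), Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives, arXiv:1104.4746.
13. Inaba, M., Katoh, N. and Imai, H. (1994), Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, *Proceedings of the 10th Symposium on Computational Geometry*, 332–339.
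14. Parrilo, P.A. (2000), Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization. Ph.D. thesis, California Institute of Technology.
15. Rudelson, M. and Vershynin, R. (2007), Sampling from large matrices: an approach through geometric functional analysis, *Journal of the ACM*, 54, Article 21.
16. Shalev-Shwartz, S. and Ben-David, S. (2014), *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.
17. Wyner, A.D. (1975), The common information of two dependent random variables, *IEEE Transactions on Information Theory*, 21, 163–179.
18. Zuluaga, L.F., Vera, J. and Peña, J. (2006), LMI approximations for cones of positive semidefinite forms, *SIAM Journal on Optimization*, 16, 1076–1091.
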